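# Cheeger Cuts from a Single Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of (Szlam & Bresson, 2010) that the total variation relaxation of the Cheeger cut problem is exact, and that a minimizer can be thresholded to an optimal cut. We lower a minimizer by a constant on one level set and apply the triangle inequality. The proof uses no extreme points, no coarea formula, and no sum or induction over levels. It covers all finite weighted graphs and every nontrivial threshold.

## 1. Introduction

Let $V=\{1,\dots,n\}$, $n\ge 2$, carry weights $W_{ij}=W_{ji}\ge 0$. A good division of $V$ into two clusters removes little weight and leaves neither side small. The Cheeger cut problem expresses this by asking for the least value $\mathcal C_*$ of

$$\mathcal C(S)=\frac{\mathrm{Cut}(S)}{\min(|S|,|S^c|)},\qquad \mathrm{Cut}(S)=\sum_{i\in S,\ j\notin S}W_{ij},$$

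over $\emptyset\ne S\subsetneq V$. Its relaxation is to minimize

$$E(f)=\frac{|f|_{\mathrm{TV}}}{\|f-\mathrm m(f)\|_1},\qquad |f|_{\mathrm{TV}}=\sum_{i<j}W_{ij}|f_i-f_j|,$$

over nonconstant $f:V\to\mathbb R$, where $\mathrm m(f)$ is a median of $f$.

Theorem 2.3 of (Szlam & Bresson, 2010) states that the two minima agree, and that every minimizer $f$ has an optimal level set $S_\gamma=\{i:f_i>\gamma\}$. We count each edge once, as that statement requires; counting it twice doubles $E$ and leaves the minimizers unchanged. The original proof, following (Strang, 1983), studies the extreme points of the total variation ball in an orthant.

The simplest proof we know of in the literature uses the coarea formula; see (Chung, 1997, Chapter 2), and (Hein & Bühler, 2010) for thresholding. One establishes the two representations

$$|f|_{\mathrm{TV}}=\int_{-\infty}^{\infty}\mathrm{Cut}(S_\gamma)\,d\gamma,\qquad 
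\|f-\mathrm m(f)\|_1=\int_{-\infty}^{\mathrm m(f)}|S_\gamma^c|\,d\gamma+\int_{\mathrm m(f)}^{\infty}|S_\gamma|\,d\gamma. \tag{1}$$

One then identifies the smaller side of each cut, compares the integrands, and examines the case of equality. The second representation can be traded for convexity of the denominator (Rothaus, 1985; Hein & Setzer, 2011), and the integrals can be written as sums using the Lovász extension. Each of these versions decomposes $f$ into all of its level sets.

Here we will show that the decomposition is unnecessary: comparing a minimizer with one competitor proves the whole theorem. The ingredients have precedents. The use of convexity of the denominator comes from the works just cited. Shifting a function on level sets appears in Lemma 2.1 of (Szlam & Bresson, 2010), with two coupled shifts, and is familiar in total variation denoising; see for example (Zhang, 2026, Lemma A.2). Closest in spirit are (Carlier & Comte, 2007), who obtain optimal level sets in the continuum from the invariance of minimizers under monotone transformations, and (Chang et al., 2016, Lemma 1 and Theorem 4), who deform eigenvectors of the graph 1-Laplacian into binary ones using its set-valued eigenvalue equation. Our contribution is only the short argument; the statements below are known.

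## 2. Exactness of the TV relaxation

Write $B(f)=\|f-\mathrm m(f)\|_1$. We first recall a standard property of the median.

**Lemma 2.1.** *For any choice of median, $B(f)=\min_{c\in\mathbb R}\|f-c\|_1$. Thus $B$ is a norm on functions modulo constants, namely the quotient of the $\ell^1$ norm.*

*Proof.* Let $a$ and $b$ be the $k$th smallest and $k$th largest entries of $f$. Any $c$ between them minimizes $|a-c|+|b-c|$, and $\mathrm m(f)$ is between them. Sum over $k$. □

For $\emptyset\ne S\subsetneq V$ we have $|\chi_S|_{\mathrm{TV}}=\mathrm{Cut}(S)$. A most frequent value of $\chi_S$ is a median, so $B(\chi_S)=\min(|S|,|S^c|)$. Hence

$$E(\chi_S)=\mathcal C(S). \tag{2}$$

**Theorem 2.2.** *The energy $E$ attains its minimum $\lambda$, and $\lambda=\mathcal C_*$. If $f$ is any minimizer and $\min f\le\gamma<\max f$, then the binary function $f_\gamma=\chi_{\{f>\gamma\}}$ is a minimizer too.*

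*Proof.* Since $E$ is unchanged by scaling and by adding constants, minimizing it amounts to minimizing the continuous function $|\cdot|_{\mathrm{TV}}$ on the compact unit sphere of $B$. So the minimum $\lambda\ge0$ is attained, and $|g|_{\mathrm{TV}}\ge\lambda B(g)$ for every $g$, constants included.

Given $f$ and $\gamma$ as in the statement, put

$$S=\{f>\gamma\},\qquad t=\min_S f-\gamma>0,\qquad g=f-t\chi_S .$$

Then $g\ge\gamma$ on $S$ and $g\le\gamma$ on $S^c$. Passing from $f$ to $g$ therefore reduces $|f_i-f_j|$ by exactly $t$ on each edge across the cut, and changes no other difference. By this observation, minimality, and the triangle inequality, in that order,

$$t\,\mathrm{Cut}(S)=|f|_{\mathrm{TV}}-|g|_{\mathrm{TV}}\le\lambda\bigl(B(f)-B(g)\bigr)\le\lambda B(f-g)=\lambda t\,B(\chi_S). \tag{3}$$

Thus $\mathcal C(S)\le\lambda$. By (2), $\lambda\le\mathcal C_*\le\mathcal C(S)=E(f_\gamma)$, so these numbers are all equal. □

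**Remark 1.** The coarea proof also shows that every nonconstant $u$, optimal or not, has a level set $S$ with $\mathcal C(S)\le E(u)$. This is not part of the theorem, but the same argument gives it. Minimize $E$ over the nonconstant functions in the closed cone

$$K=\{f: f_i\ge f_j\text{ whenever }u_i\ge u_j\}.$$

If $f\in K$, then the competitor $g$ is in $K$, and $S$ is a level set of $u$. So (3) holds with $\lambda$ replaced by the minimum over $K$, which is at most $E(u)$.

## 3. Conclusions

The equality of the two minima, the existence of a binary minimizer, and the optimality of every nontrivial threshold all follow from the single line (3). Its first equality is one layer of the coarea formula, and at a minimizer one layer is enough. Neither representation in (1) has to be proved, and there is no equality case to analyze afterwards. Nor are there separate cases for thresholds above and below the median, or for disconnected graphs. In exchange, the proof uses only the triangle inequality and the fact that a continuous function attains its minimum on a finite-dimensional sphere.
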